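# Retuned Brownian Noise Reduction: Lowering Bias Along with Noise at the Optimal Price e/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise reduction lets an analyst view increasingly accurate versions of a private statistic while paying only for the last one. It requires the statistic to stay fixed. However, the best statistic depends on the privacy budget, since a larger budget calls for less regularization, less clipping, or a finer model. We ask what it costs to keep the statistic tuned while the budget grows. We introduce the *retuned Brownian mechanism*, which always measures the statistic suited to twice the budget spent so far, and averages its measurements using one fixed weight function. For any family of statistics and any smooth convex loss, it matches the bias-variance bound of the best tuned Gaussian mechanism at all budgets simultaneously, up to a factor $e/2\approx1.36$ in the budget. Doubling gives a factor $4$. We prove that $e/2$ is optimal among all mechanisms, Gaussian or not, that serve every analyst for whom the given tuning is the best one. Even a mechanism designed for a single analyst can be forced to pay a factor $1.27$.

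## 1 Introduction

The privacy budget of an analysis is often settled only after the analysis has begun. A first model may prove too inaccurate to use, or a curator may later agree to a weaker guarantee. Ligett et al. [2017] formalized this *accuracy first* setting and addressed it using the gradual release of Laplace noise due to Koufogiannis et al. [2016]. Whitehouse et al. [2022] developed the Gaussian counterpart, the Brownian mechanism. It reveals $f(x)+B_t$ at decreasing times $t$, and the whole interaction has the privacy loss of its last release. Later work treats composition [Rogers et al., 2023], releases in arbitrary order [Andersson et al., 2025], and Rényi guarantees [Räisä et al., 2026].

In all of these results, the saving comes from releasing the same function $f$ every time. Yet $f$ usually has a hyperparameter that trades bias against sensitivity, and its best value depends on the budget [Chaudhuri et al., 2011, Amin et al., 2019]. For example, Whitehouse et al. run logistic regression with the regularization parameter held at $0.05$. Removing noise never removes the bias caused by that choice.

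The standard way to change statistics is to restart at geometrically increasing budgets [Ligett et al., 2017]. This loses a factor $4$ in the budget, or $e$ with a randomly shifted grid, as in online bidding [Chrobak et al., 2008]. Ghazi et al. [2025] give a different tool, which selects among arbitrary private estimators at up to twice the privacy parameter of the selected one. It releases only that estimator. We want an estimate that can be inspected at every budget and is nearly as good as if that budget had been known in advance.

**Contributions and paper outline.** In Section 3 we define the retuned Brownian mechanism. It changes statistics as it runs, and obeys the same linear and mixture privacy boundaries as the Brownian mechanism.

In Section 4 we prove its accuracy guarantee. Suppose that statistic $i$, released once with budget $s$, has risk bound $\beta_i+v_i/s$, where the two terms account for bias and noise. Our mechanism has risk at most

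$$\min_i\Big\{\beta_i+\frac e2\cdot\frac{v_i}{s}\Big\}\qquad\text{for every }s>0.$$

The statistics need not be related to one another, and their number does not enter the bound. In the high privacy regime $\epsilon$ scales as $\sqrt s$, so the overhead in $\epsilon$ is about 17%. The corresponding overheads for doubling and its randomized version are 100% and 65%.

In Section 5 we prove lower bounds against arbitrary mechanisms. They show that $e/2$ is the exact worst-case price of serving all analysts who share a tuning, and that retuning has a price even for one analyst.

Averaging measurements taken with a drifting hyperparameter is an old idea in recursive density estimation [Wolverton and Wagner, 1969, Hall and Patil, 1994] and has been optimized in stochastic simulation [Lam et al., 2023]. The efficiency results there concern bias and variance that follow power laws. Our contribution is a single rule that handles every bias-variance tradeoff, together with its optimality under a privacy constraint.

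## 2 Preliminaries

**Privacy loss, ex-post privacy, and budgets.** Let $x\sim x'$ denote neighboring datasets in $\mathcal X$. The privacy loss $\mathcal L(x,x')$ of an algorithm $A$ is the log-likelihood ratio of $A(x)$ to $A(x')$, evaluated at $A(x)$. The algorithm is $(\mathcal E,\delta)$-ex-post private if $\mathbb P(\mathcal L(x,x')>\mathcal E(A(x)))\le\delta$ for all neighbors.

We normalize every statistic $F$ to have $\ell_2$-sensitivity at most $1$. The Gaussian mechanism with *budget* $s$ releases $F(x)+\mathcal N(0,I/s)$. It satisfies $(s/2)$-zero-concentrated differential privacy (zCDP), and budgets add under composition [Bun and Steinke, 2016]. Our lower bounds apply to the following broad class.

**Definition 2.1 (Gradual Release).** A *gradual release* is a family of algorithms $(M_s)_{s>0}$ such that $M_s$ is a randomized post-processing of $M_{s'}$ whenever $s<s'$, and

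$$\mathrm{KL}\big(M_s(x)\,\|\,M_s(x'))\le s/2\qquad\text{for all }x\sim x'.$$

One should think of $M_s$ as everything revealed by the time budget $s$ has been spent. The divergence condition is implied by $(s/2)$-zCDP.

**Background on the Brownian mechanism.** In our units, the Brownian mechanism reveals $F(x)+B_{1/s}$ at budget $s$, where $B$ is a standard Brownian motion. We call a positive nondecreasing function $\psi$ a *$\delta$-boundary* if a standard univariate Brownian motion $W$ satisfies

$$\mathbb P\big(\exists s>0:\ s/2+W_s\ge\psi(s)\big)\le\delta.$$

The linear and mixture boundaries of Whitehouse et al. [2022] have this form after substituting $t=1/s$. The linear one is $\psi(s)=(\frac12+\theta)s+\frac{\log(1/\delta)}{2\theta}$, for any $\theta>0$.

**Tuning paths and analysts.** A tuning path records which statistic would be used if the budget were known in advance.

**Definition 2.2 (Tuning Path).** A *tuning path* consists of statistics $F_i:\mathcal X\to\mathbb R^{d_i}$ for $i\in[m]$ and breakpoints $0=b_0<b_1<\dots<b_m=\infty$. We write $i(s)$ for the index with $b_{i-1}<s\le b_i$.

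**Definition 2.3 (Analyst).** An *analyst* has affine decoders $D_i(y)=c_i+A_iy$ with values in $\mathbb R^d$, convex losses $\ell_x:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradients, and bias bounds $\beta_i$ such that $\ell_x(D_i(F_i(x)))\le\beta_i$ for all $x$. We set

$$v_i:=\frac L2\|A_i\|_F^2,\qquad R_i(s):=\beta_i+\frac{v_i}{s},\qquad R^*(s):=\min_iR_i(s).$$

The path is *tuned* for the analyst if $R_{i(s)}(s)=R^*(s)$ for all $s>0$.

The quantity $R_i(s)$ is the usual bound on the expected loss of decoding one Gaussian release of $F_i$. It is exact for squared error when $\beta_i$ is the squared bias. Taking $A_i$ to be a multiple of the identity gives output perturbation, and general $A_i$ gives factorization mechanisms.

Any finite menu of statistics yields a tuned path. Indeed, the $R_i$ are affine in $1/s$, so we list the pieces of their lower envelope in order and discard the rest.

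**Definition 2.4 (Factor).** A gradual release *serves an analyst with factor $C$* if, for every $s$, some post-processing $\widehat Y$ of $M_s$ satisfies $\mathbb E\,\ell_x(\widehat Y)\le R^*(s/C)$ for all $x$.

When $m=1$, the Brownian mechanism serves every analyst with factor $1$.

## 3 The Retuned Brownian Mechanism: Noise Reduction for a Changing Statistic

Budget spent now must also be useful later, when a less biased statistic will be wanted. The mechanism therefore looks ahead: having spent $s$, it measures $F_{i(2s)}$.

**Definition 3.1.** Fix a tuning path, and let $a_i(s)$ be the length of $(b_{i-1}/2,\,b_i/2]\cap(0,s]$. Let $B^1,\dots,B^m$ be independent standard Brownian motions of dimensions $d_1,\dots,d_m$. At budget $s$, the *retuned Brownian mechanism* $\mathrm{RBM}$ reveals

$$Y_i(s):=F_i(x)+B^i_{1/a_i(s)}\qquad\text{for each }i\text{ with }a_i(s)>0.$$

Note that $\sum_ia_i(s)=s$. The mechanism runs ordinary Brownian mechanisms one after another, so it needs only normal samples. Its privacy is an instance of the composition of Brownian mechanisms studied by Rogers et al. [2023]. Appendix A gives a short proof of the form we need.

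**Lemma 3.2.** *The output of $\mathrm{RBM}$ up to budget $s$ is $(s/2)$-zCDP, so $\mathrm{RBM}$ is a gradual release. Suppose it is inspected at budgets $S_1<S_2<\cdots$, each a function of the earlier outputs, and let $\mathcal L_{1:n}$ be the privacy loss of the first $n$ outputs. For every $\delta$-boundary $\psi$ and all $x\sim x'$,*

$$\mathbb P\big(\exists n:\ \mathcal L_{1:n}(x,x')\ge\psi(S_n)\big)\le\delta.$$

*In particular, stopping at a finite stopping time $N$ of the outputs is $(\psi(S_N),\delta)$-ex-post private.*

If accuracy must be checked on the private data, one can attach ReducedAboveThreshold. Its guarantee [Whitehouse et al., 2022, Theorem 5.1] allows any algorithm to generate the iterates.

## 4 Pooling the Releases

Using only the current statistic would waste the budget spent on earlier ones. We instead average all of them.

**Definition 4.1 (Pooled Estimate).** Let $\kappa$ be a bounded probability density on $(0,e]$. At budget $s$, put $\sigma:=2s/e$ and $I_i:=(b_{i-1}/\sigma,\,b_i/\sigma]\cap(0,e]$. The *pooled estimate* is

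$$\widehat Y_s:=\sum_{i:\,a_i(s)>0}\nu_i\,D_i(Y_i(s)),\qquad \nu_i:=\int_{I_i}\kappa(w)\,dw.$$

The map $z\mapsto ze^{3-2z}$ decreases from $e$ to $3/2$ on $[1,3/2]$. We use it to define

$$\kappa^*(w):=\begin{cases}w&0<w\le1/2,\\[2pt] 1/2&1/2\le w\le3/2,\\[2pt] \frac12e^{2z-3}&w=ze^{3-2z},\ 1\le z\le3/2.\end{cases}\tag{1}$$

This is a probability density by Lemma B.3. The resulting weights depend only on $s$ and the breakpoints.

**Theorem 4.2.** *For every tuning path and every analyst for whom it is tuned, the pooled estimate with density $\kappa^*$ satisfies*

$$\mathbb E\,\ell_x(\widehat Y_s)\le R^*(2s/e)=\min_i\Big\{\beta_i+\frac e2\cdot\frac{v_i}s\Big\}$$

*for all $x$ and all $s>0$. That is, $\mathrm{RBM}$ serves all such analysts with factor $e/2$.*

We prove the results of this section in Appendix B. The main observation is that, at each breakpoint, tuning determines the drop in bias from the rise in variance. Both our risk bound and the benchmark are then linear in these rises. The theorem reduces to one scalar inequality for $\kappa^*$.

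The proof works one dataset at a time and is linear in the $\beta_i$. The bias bounds therefore need only hold for the dataset at hand, or on average over a data distribution.

For output perturbation, we also obtain a high-probability guarantee.

**Corollary 4.3.** *In Theorem 4.2, suppose that $\ell_x\ge0$ and each $A_i$ is a multiple of $I_d$. For each $s$ and $\gamma\in(0,1)$, with probability at least $1-\gamma$,*

$$\ell_x(\widehat Y_s)\le\Big(1+\sqrt{2\log(1/\gamma)/d}\Big)^2R^*(2s/e).$$

In high dimension, then, a loss level certified by a single release with budget $s_0$ is nearly attained, with high probability, at budget $(e/2)s_0$.

A path may be chosen by a rule of thumb and be tuned for nobody. Different weights give a guarantee in this case too.

**Proposition 4.4.** *For every path and every analyst, let $r(u):=R_{i(u)}(u)$ be the risk bound of following the path once with budget $u$. The pooled estimate with $\kappa(w)=\frac1{2w}\mathbf 1\{1/e\le w\le e\}$ satisfies*

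$$\mathbb E\,\ell_x(\widehat Y_s)\le\frac12\int_{-1}^1r\Big(\frac{2s}e\,e^t\Big)\,dt.$$

The right side averages the one-shot bounds over a window of budgets with geometric mean $2s/e$. Here $\beta_i$ may be taken to be the true, unknown loss of the $i$th noiseless statistic on $x$.

**Example: regularized logistic regression.** Consider $n$ labeled points in the unit ball of $\mathbb R^d$. The minimizer of the average logistic loss plus $\lambda\|\theta\|^2/2$ has sensitivity at most $2/(n\lambda)$ [Chaudhuri et al., 2011]. Let $\ell_x$ be the unregularized loss minus its minimum over the ball of radius $\rho$. Then $L=1/4$, and we may take

$$R_\lambda(s)=\frac{\lambda\rho^2}2+\frac d{2n^2\lambda^2s},\qquad\text{so that}\qquad \min_{\lambda>0}R_\lambda(s)=\frac34\Big(\frac{2d\rho^4}{n^2s}\Big)^{1/3}.$$

With $\lambda$ fixed, the bound never falls below $\lambda\rho^2/2$. Doubling multiplies the optimal bound by up to $4^{1/3}\approx1.59$. On any compact range of positive budgets, Theorem 4.2 with a fine enough grid of values of $\lambda$ multiplies it by less than $1.11$, since $(e/2)^{1/3}<1.108$.

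## 5 The Price of Retuning Is Unavoidable

One run of $\mathrm{RBM}$ serves every analyst for whom the path is tuned, each through their own post-processing. This is a universality property in the spirit of Ghosh et al. [2009]. No mechanism with this property has a better worst-case factor.

**Theorem 5.1.** *The following hold for datasets that differ by adding or removing a record, with each $F_i$ a sum of values in $\{-1,0,1\}$.*

1. *For every $C<e/2$, there are a tuning path and finitely many analysts for whom it is tuned, such that no gradual release serves all of them with factor $C$.*
2. *There are a tuning path and a single analyst for whom it is tuned, such that no gradual release serves this analyst with factor $1.27$.*

The theorem covers mechanisms that use non-Gaussian noise, choose measurements adaptively, or measure statistics outside the path. We prove it in Appendix C.

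The proof first shows that, at small budgets, any gradual release implicitly divides its budget among the statistics, and that these allocations can only grow. A Hellinger version of the argument of Chapman and Robbins [1951] then bounds accuracy in terms of the allocations. Finally, averaging over geometrically spaced budgets shows that no growing allocation can be efficient at all of them.

## 6 Conclusion

We extended Brownian noise reduction to statistics that are retuned as the budget grows. Looking ahead by a factor of two and pooling the releases costs a factor $e/2$, and this is the best possible guarantee for all analysts sharing a tuning path.

Several questions remain. For a mechanism tailored to one analyst, we have only located the optimal worst-case factor between $1.27$ and $e/2$. Our lower bounds concern worst-case paths at small budgets, and structured paths may be cheaper. The tuning path is fixed in advance, and we give no accuracy guarantee for a path learned from the releases. Finally, the comparison uses convexity and smoothness of the loss, so it does not cover criteria such as classification error directly.

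## References

- K. Amin, A. Kulesza, A. Muñoz Medina, and S. Vassilvitskii. Bounding user contributions: A bias-variance trade-off in differential privacy. *ICML*, 2019.
- J. D. Andersson, L. Retschmeier, B. Nelson, and R. Pagh. Private lossless multiple release. arXiv:2505.22449, 2025.
- M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.
- D. G. Chapman and H. Robbins. Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics*, 1951.
- K. Chaudhuri, C. Monteleoni, and A. D. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.
- M. Chrobak, C. Kenyon, J. Noga, and N. E. Young. Incremental medians via online bidding. *Algorithmica*, 2008.
- B. Ghazi, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, and C. Zhang. Private hyperparameter tuning with ex-post guarantee. *NeurIPS*, 2025.
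- A. Ghosh, T. Roughgarden, and M. Sundararajan. Universally utility-maximizing privacy mechanisms. *STOC*, 2009.
- P. Hall and P. Patil. On the efficiency of on-line density estimators. *IEEE Transactions on Information Theory*, 1994.
- F. Koufogiannis, S. Han, and G. J. Pappas. Gradual release of sensitive data under differential privacy. *Journal of Privacy and Confidentiality*, 2016.
- H. Lam, X. Zhang, and X. Zhang. Enhanced balancing of bias-variance tradeoff in stochastic estimation: A minimax perspective. *Operations Research*, 2023.
- K. Ligett, S. Neel, A. Roth, B. Waggoner, and Z. S. Wu. Accuracy first: Selecting a differential privacy level for accuracy constrained ERM. *NeurIPS*, 2017.
- O. Räisä, A. Koskela, and A. Honkela. Accuracy-first Rényi differential privacy and post-processing immunity. *ICML*, 2026.
- R. Rogers, G. Samorodnitsky, Z. S. Wu, and A. Ramdas. Adaptive privacy composition for accuracy-first mechanisms. arXiv:2306.13824, 2023.
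- J. Whitehouse, Z. S. Wu, A. Ramdas, and R. Rogers. Brownian noise reduction: Maximizing privacy subject to accuracy constraints. *NeurIPS*, 2022.
- C. T. Wolverton and T. J. Wagner. Asymptotically optimal discriminant functions for pattern classification. *IEEE Transactions on Information Theory*, 1969.

## A Proofs From Section 3

**Proof of Lemma 3.2.** The outputs before budget $s$ are obtained from $(Y_i(s))_i$ by adding independent Brownian increments. The $Y_i(s)$ are independent Gaussian releases whose budgets sum to $s$. This proves the first claim.

By time inversion, $W^i_a:=aB^i_{1/a}$ is a standard Brownian motion. Observing $Y_i(s)$ is equivalent to observing $a_i(s)F_i(x)+W^i_{a_i(s)}$. Given the earlier outputs, the increments of these processes between $S_{n-1}$ and $S_n$ are independent Gaussians, by the strong Markov property. Put $g_i:=F_i(x)-F_i(x')$. Summing the Gaussian log-likelihood ratios gives

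$$\mathcal L_{1:n}(x,x')=\frac{V(S_n)}2+\sum_i\big\langle g_i,W^i_{a_i(S_n)}\big\rangle,\qquad V(s):=\sum_ia_i(s)\|g_i\|^2\le s.$$

The process $s\mapsto\sum_i\langle g_i,W^i_{a_i(s)}\rangle$ is continuous, centered and Gaussian, with independent increments and variance $V(s)$. It therefore equals $W_{V(s)}$ for a standard Brownian motion $W$, on a possibly enlarged probability space.

With probability at least $1-\delta$, we have $u/2+W_u<\psi(u)$ for all $u>0$. On this event, $\mathcal L_{1:n}<\psi(V(S_n))\le\psi(S_n)$ whenever $V(S_n)>0$. If $V(S_n)=0$, the loss is $0<\psi(S_n)$. Finally, $\{N=n\}$ is determined by the first $n$ outputs, so the stopped transcript has privacy loss $\mathcal L_{1:N}$. ∎

## B Proofs From Section 4

We first bound the risk of pooling with an arbitrary density.

**Lemma B.1.** *With the notation of Definition 4.1,*

$$\mathbb E\,\ell_x(\widehat Y_s)\le\sum_{i:\,a_i(s)>0}\Big(\nu_i\beta_i+\frac{v_i\nu_i^2}{a_i(s)}\Big)\le\int_0^e\Big(\beta_{i(\sigma w)}\kappa(w)+\frac2\sigma v_{i(\sigma w)}\kappa(w)^2\Big)dw.\tag{2}$$

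*Proof.* Write $\widehat Y_s=\bar y+Z$, where $\bar y=\sum_i\nu_iD_i(F_i(x))$ and $Z$ is centered. Smoothness gives $\mathbb E\,\ell_x(\widehat Y_s)\le\ell_x(\bar y)+\frac L2\mathbb E\|Z\|^2$. Convexity gives $\ell_x(\bar y)\le\sum_i\nu_i\beta_i$, and independence gives $\frac L2\mathbb E\|Z\|^2=\sum_iv_i\nu_i^2/a_i(s)$. For the second inequality, use $a_i(s)=\sigma|I_i|/2$ and the Cauchy–Schwarz bound $\nu_i^2\le|I_i|\int_{I_i}\kappa^2$. ∎

Next, we describe the analysts for whom a path is tuned.

**Lemma B.2.** *Put $\Delta_l:=v_{l+1}-v_l$. The path is tuned if and only if $\Delta_l\ge0$ and $\beta_l-\beta_{l+1}=\Delta_l/b_l$ for all $1\le l<m$. In that case,*

$$R^*(\sigma)=\beta_m+\frac{v_1}\sigma+\sum_{l<m}\Delta_l\min\Big\{\frac1\sigma,\frac1{b_l}\Big\}.\tag{3}$$

*Proof.* If the path is tuned, then $R_l(s)-R_{l+1}(s)=\beta_l-\beta_{l+1}-\Delta_l/s$ is nonpositive just below $b_l$ and nonnegative just above it. This gives both conditions.

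Conversely, the conditions give $R_l(s)-R_{l+1}(s)=\Delta_l(1/b_l-1/s)$. Hence $R_l(s)$ is nonincreasing in $l$ up to $i(s)$ and nondecreasing afterwards. Formula (3) follows by evaluating

$$\beta_i=\beta_m+\sum_{i\le l<m}\frac{\Delta_l}{b_l},\qquad v_i=v_1+\sum_{l<i}\Delta_l\tag{4}$$

at $i=i(\sigma)$. ∎

The following scalar inequality is the reason for the choice (1).

**Lemma B.3.** *Extend $\kappa^*$ by zero beyond $e$, and put $K(w):=\int_0^w\kappa^*$ and $J(w):=2\int_w^\infty(\kappa^*)^2$. Then $K(e)=1$, $J(0)=5/6$, and*

$$G(w):=\frac{K(w)}w+J(w)\le\min\Big\{1,\frac1w\Big\}\qquad\text{for all }w>0.$$

*Proof.* For $w=ze^{3-2z}\in[3/2,e]$, we have $|dw/dz|=(2z-1)e^{3-2z}$. Hence

$$\int_w^e\kappa^*=\frac12\int_1^z(2t-1)\,dt=\frac{z^2-z}2,\qquad J(w)=\frac12\int_1^z(2t-1)e^{2t-3}dt=\frac{z-1}2e^{2z-3}.$$

The three pieces of $\kappa^*$ thus have masses $1/8$, $1/2$ and $3/8$, which sum to $1$. The display also shows that $J(w)=(1-K(w))/w$ on $[3/2,e]$. Therefore $G(w)=1/w$ on this interval, and trivially also for $w\ge e$.

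On $[1/2,3/2]$, we have $K(w)=w/2-1/8$ and $J(w)=1-w/2$. Therefore

$$1-G(w)=\frac{(2w-1)^2}{8w}\ge0,\qquad\frac1w-G(w)=\frac{(2w-3)^2}{8w}\ge0.$$

On $(0,1/2]$, we have $K(w)=w^2/2$ and $J(w)=5/6-2w^3/3$. Then $G'(w)=1/2-2w^2\ge0$, so $G(w)\le G(1/2)=1$. ∎

**Proof of Theorem 4.2.** Put $w_l:=b_l/\sigma$. Substituting (4) into the right side of (2) gives

$$\beta_m+\frac{v_1}\sigma J(0)+\sum_{l<m}\Delta_l\Big(\frac{K(w_l)}{b_l}+\frac{J(w_l)}\sigma\Big)=\beta_m+\frac{5v_1}{6\sigma}+\frac1\sigma\sum_{l<m}\Delta_lG(w_l).$$

By Lemma B.3 and (3), this is at most $R^*(\sigma)$. ∎

**Proof of Corollary 4.3.** Write $R:=R^*(2s/e)$. Here $\widehat Y_s=\bar y+\tau Z$ with $Z\sim\mathcal N(0,I_d)$ and some $\tau\ge0$. The middle expression in (2) is at most $R$ and all $\beta_i\ge0$, so $Ld\tau^2/2\le R$.

A nonnegative function with $L$-Lipschitz gradient satisfies $\|\nabla\ell_x\|^2\le2L\ell_x$. Thus $\sqrt{\ell_x(\bar y+\tau Z)}$ is a $\sqrt{R/d}$-Lipschitz function of $Z$, and its mean is at most $\sqrt R$. By Gaussian concentration, it exceeds $\sqrt R+\sqrt{2R\log(1/\gamma)/d}$ with probability at most $\gamma$. ∎

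**Proof of Proposition 4.4.** This density satisfies $2\kappa(w)^2=\kappa(w)/w$. The right side of (2) is therefore $\int\kappa(w)\,r(\sigma w)\,dw$. Substitute $w=e^t$. ∎

## C Proofs From Section 5

Both parts of Theorem 5.1 come from one construction. A *template* consists of numbers $Q>1$ and $\tau>0$ and real sequences $(p_l)_{l\in\mathbb Z}$ and $(q_l)_{l\in\mathbb Z}$ such that:

- $q$ is nonnegative and nondecreasing, and $q_l>0$ whenever $p_l>0$;
- $p_l-p_{l-1}=(q_l-q_{l-1})/(\tau Q^l)$ for all $l$;
- $p_0-q_0=1$.

Set $h_l:=p_l^2/(4q_l)$ if $p_l>0$ and $h_l:=0$ otherwise, and define

$$\Gamma:=\Big(1-\frac1Q\Big)\sup_{n\in\mathbb Z}\sum_{l\le n}Q^{l-n}h_l.$$

In the construction, $h_l$ measures the value of budget spent $l$ steps ahead of the statistic currently needed.

**Proposition C.1.** *Given a template and $C>0$ with $C\Gamma<1$, there are a path and finitely many analysts for whom it is tuned, such that no gradual release serves all of them with factor $C$. If $q_l=Q^l$ and $p_l$ is affine in $l$, one analyst suffices.*

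We need a trigonometric inequality.

**Lemma C.2.** *For every $m$ and $\gamma>0$, there are an integer $k\ge1$ and a random vector $U\in\{-1,0,1\}^m$ such that*

$$\sum_{i=1}^m\frac{1-\cos k\xi_i}{k^2}\le(1+\gamma)\,\mathbb E\big[1-\cos\langle U,\xi\rangle\big]\qquad\text{for all }\xi\in[-\pi,\pi]^m.$$

*Proof.* Choose $\alpha\in(\frac1{1+\gamma},1)$, and let the $U_i$ be independent and symmetric with $\mathbb P(U_i\ne0)=\alpha$. The expectation equals $1-\prod_i(1-\alpha(1-\cos\xi_i))$. It is continuous, positive for $\xi\ne0$, and asymptotic to $\alpha\|\xi\|^2/2$ at the origin.

The left side is at most $\|\xi\|^2/2$ for every $k$, which proves the inequality on a fixed neighborhood of the origin. It is also at most $2m/k^2$, which proves the inequality elsewhere once $k$ is large. ∎

**Proof of Proposition C.1.** Choose $m$ large and $\gamma>0$ small so that

$$(1+\gamma)^2C\Gamma\Big(m+\frac1{Q-1}\Big)<(1-\gamma)m,\tag{5}$$

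and take $k$ from Lemma C.2. We will choose, in this order, a small $\eta>0$, an integer $N\ge8/(\gamma C\eta)$, and a large $\Lambda$. None of these choices depends on the mechanism. Write $\mathbf 1_i$ for the $i$th standard basis vector of $\mathbb R^m$.

**Step 1: the path and the analysts.** A dataset is a finite multiset of records in $\{-1,0,1\}^m$, and $F_i(x)$ is the sum of their $i$th coordinates. The breakpoints are $b_i:=\eta\tau Q^{i+1}$ for $1\le i<m$. For $j\in[m]$, analyst $j$ has

$$\lambda:=p_{m-j},\qquad\beta_i:=\lambda-p_{i-j}\ge0,\qquad v_i:=\eta Q^jq_{i-j},$$

and decoders $D_i(t):=(\Lambda\mathbf 1_i,\ \sqrt{v_i}\,t\,\mathbf 1_i)\in\mathbb R^m\times\mathbb R^m$. With $\mathcal S$ the probability simplex in $\mathbb R^m$, the loss is

$$\ell_x(w,y):=\min_{\nu\in\mathcal S}\Big\{\|w-\Lambda\nu\|^2+\Phi_x(\nu,y)\Big\},\qquad \Phi_x(\nu,y):=\langle\beta,\nu\rangle+\sum_i\big(\nu_i\sqrt{v_i}F_i(x)-y_i\big)^2.$$

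This is the infimal convolution of $\|\cdot\|^2$ with a closed convex function, namely the function that is affine on the simplex with vertices $D_i(F_i(x))$, takes the values $\beta_i$ at these vertices, and is infinite elsewhere. As a Moreau envelope, $\ell_x$ is convex with $2$-Lipschitz gradient. Thus $v_i$ agrees with Definition 2.3, and taking $\nu=\mathbf 1_i$ shows $\ell_x(D_i(F_i(x)))\le\beta_i$.

The template conditions and Lemma B.2 show that the path is tuned for analyst $j$. Moreover,

$$R^*(\eta Q^j)\le R_j(\eta Q^j)=\lambda-p_0+q_0=\lambda-1.\tag{6}$$

If $q_l=Q^l$ and $p_l$ is affine, then $\beta$ and $v$ do not depend on $j$, and the analysts coincide. Suppose, for a contradiction, that $(M_s)$ serves every one of them with factor $C$.

**Step 2: extracting an allocation of the budget.** Draw $x$ by giving each possible record an independent multiplicity, uniform on $[N]$. Put $X:=(F_i(x))_i\in\mathbb Z^m$ and $T:=M_s(x)$. For $z\in\mathbb Z^m$, let $H_s(z)$ be the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$ between the laws of $(X,T)$ and $(X+z,T)$. By data processing, $H_s(z)$ is nondecreasing in $s$.

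The inequality $\log t\ge2(t-1)/(t+1)$ for $t\ge1$ gives $4(\sqrt f-\sqrt g)^2\le(f-g)\log(f/g)$ for $f,g>0$. Integrating, the outputs of $M_s$ on neighboring datasets have squared Hellinger distance at most $s/4$.

For a record $u$, compare the laws of $(x,T)$ and $(x+\{u\},T)$. Their dataset marginals agree except on two sets of mass $1/N$ each. At a dataset common to both, the conditional laws of $T$ come from neighboring inputs. Data processing now gives

$$H_s(u)\le\frac s4+\frac2N\qquad\text{for all }u\in\{-1,0,1\}^m.\tag{7}$$

Let $\varphi(z,t)$ be the square root of the density of $(X,T)$, and let $\widehat\varphi(\xi,t)$ be its Fourier series in $z$. Parseval's identity gives

$$H_s(z)=\int_{[-\pi,\pi]^m}2\big(1-\cos\langle z,\xi\rangle\big)\,\mu_s(d\xi),$$

where $\mu_s$ has density $(2\pi)^{-m}\int|\widehat\varphi(\xi,t)|^2dt$ and $dt$ denotes the dominating measure for $T$. Define

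$$a_i^j:=\frac4{k^2}H_{C\eta Q^j}(k\mathbf 1_i).$$

These numbers are nonnegative and nondecreasing in $j$. Integrating Lemma C.2 against $\mu_s$ and using (7) yields

$$\sum_ia_i^j\le(1+\gamma)\Big(C\eta Q^j+\frac8N\Big)\le(1+\gamma)^2C\eta Q^j.\tag{8}$$

**Step 3: accuracy constrains the allocation.** Fix $j$. By assumption and (6), some post-processing $(w,y)$ of $M_{C\eta Q^j}$ has $\mathbb E\,\ell\le\lambda-1$, where $\ell:=\ell_x(w,y)\ge0$.

Let $\nu^*$ attain the minimum defining $\ell$, and let $\widehat\nu$ be the Euclidean projection of $w/\Lambda$ onto $\mathcal S$. Unlike $\nu^*$, the vector $\widehat\nu$ is a function of the output alone. We have $\|\widehat\nu-\nu^*\|\le\|w/\Lambda-\nu^*\|\le\sqrt\ell/\Lambda$. If $\zeta$ bounds all $|\sqrt{v_i}X_i|$ on the finite support of $X$, the triangle inequality gives

$$\Phi_x(\widehat\nu,y)\le\Big(1+\frac\zeta\Lambda\Big)^2\ell+\frac{\|\beta\|\sqrt\ell}\Lambda.$$

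For $\Lambda$ large enough, it follows that $\mathbb E\,\Phi_x(\widehat\nu,y)\le\lambda-1+\gamma/2$. Put $g_i:=\widehat\nu_i\sqrt{v_i}X_i-y_i$, $r_i:=(\mathbb Eg_i^2)^{1/2}$ and $\bar\nu_i:=\mathbb E\widehat\nu_i$. Since $\sum_i\bar\nu_i=1$, the last bound reads

$$\sum_i\big(p_{i-j}\bar\nu_i-r_i^2\big)\ge1-\frac\gamma2.\tag{9}$$

Let $P$ and $P'$ be the laws of $(X,\widehat\nu,y)$ and $(X+k\mathbf 1_i,\widehat\nu,y)$. By data processing, their squared Hellinger distance is at most $k^2a_i^j/4$. The shift increases $g_i$ by $k\sqrt{v_i}\,\widehat\nu_i$, so $\|g_i\|_{L^2(P')}\le r_i+k\sqrt{v_i}$. Factoring $dP'-dP$ as a difference of squares and applying Cauchy–Schwarz gives

$$k\sqrt{v_i}\,\bar\nu_i=\int g_i\,(dP'-dP)\le\frac k2\sqrt{a_i^j}\,\big(2r_i+k\sqrt{v_i}\big).$$

If $p:=p_{i-j}>0$, then $v_i>0$, and so

$$p\bar\nu_i-r_i^2\le p\sqrt{\frac{a_i^j}{v_i}}\,r_i-r_i^2+\frac{kp}2\sqrt{a_i^j}\le\frac{a_i^jh_{i-j}}{\eta Q^j}+\frac{kp}2\sqrt{a_i^j}.$$

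The terms of (9) with $p_{i-j}\le0$ are nonpositive. By (8), the error terms $\frac{kp}2\sqrt{a_i^j}$ sum to $O(\sqrt\eta)$, with a constant independent of $N$, $\Lambda$ and the mechanism. For $\eta$ small enough, we conclude that

$$\sum_i\frac{a_i^jh_{i-j}}{\eta Q^j}\ge1-\gamma\qquad\text{for all }j\in[m].\tag{10}$$

**Step 4: averaging over budgets.** Put $a_i^0:=0$ and $a^t:=\sum_ia_i^t$. The definition of $\Gamma$ gives

$$\sum_{j\ge t}Q^{-j}h_{i-j}\le\frac{\Gamma Q^{-t}}{1-1/Q}.$$

Sum (10) over $j$, writing each $a_i^j$ as the sum of its nonnegative increments. Summation by parts and (8) then give

$$\begin{aligned}(1-\gamma)m&\le\frac1\eta\sum_{t=1}^m\sum_i(a_i^t-a_i^{t-1})\sum_{j=t}^mQ^{-j}h_{i-j}\\&\le\frac\Gamma{\eta(1-1/Q)}\sum_{t=1}^mQ^{-t}(a^t-a^{t-1})\\&=\frac\Gamma\eta\Big(\sum_{t=1}^{m-1}Q^{-t}a^t+\frac{Q^{-m}a^m}{1-1/Q}\Big)\le(1+\gamma)^2C\Gamma\Big(m+\frac1{Q-1}\Big).\end{aligned}$$

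This contradicts (5). ∎

It remains to exhibit the two templates.

**Proof of Theorem 5.1.** For part 1, define functions of $w>0$ as follows.

| Range of $w$ | $q(w)$ | $p(w)$ | $h(w)$ |
|---|---|---|---|
| $w<1/2$ | $0$ | $0$ | $0$ |
| $1/2\le w\le3/2$ | $1$ | $2$ | $1$ |
| $w=ze^{3-2z}$, $1\le z\le3/2$ | $\dfrac{2e^{3-2z}}{2z-1}$ | $\dfrac4{2z-1}$ | $\dfrac{2e^{2z-3}}{2z-1}$ |
| $w\ge e$ | $2e$ | $4$ | $2/e$ |

On the third range, $dq/dz=-8w/(2z-1)^2$ and $dp/dz=-8/(2z-1)^2$. Hence $q$ is nondecreasing in $w$, and $p(w)=\int_{(0,w]}dq(u)/u$, including the jump at $1/2$. On $[1/2,\infty)$, the function $h$ equals $p^2/(4q)$, is nonincreasing, and is at least $2/e$. Also,

$$\int_0^eh=1+\int_1^{3/2}2\,dz=2.$$

Thus $\int_0^wh-2w/e$ is nondecreasing on $[1/2,\infty)$ and vanishes for $w\ge e$. It follows that

$$\int_0^wh\le\frac{2w}e\qquad\text{for all }w>0.\tag{11}$$

For a positive integer $r$, take

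$$Q:=2^{1/r},\qquad\tau:=1,\qquad q_l:=q(Q^l),\qquad p_l:=\sum_{t\le l}\frac{q_t-q_{t-1}}{Q^t}.$$

Since $1/2=Q^{-r}$ is a grid point, $p_0=2$ and $q_0=1$, so this is a template. We have $0\le p_l\le p(Q^l)$, and therefore $h_l\le h(Q^l)$. In particular $h_l=0$ for $l<-r$. For $n\ge-r$, monotonicity of $h$ and (11) give

$$\Big(1-\frac1Q\Big)\sum_{l\le n}Q^{l-n}h_l\le Q^{-n}\Big(\frac12\Big(1-\frac1Q\Big)+\int_{1/2}^{Q^n}h\Big)\le1-\frac1Q+\frac2e.$$

If $C<e/2$, then $C\Gamma<1$ for large $r$, and Proposition C.1 applies.

For part 2, take

$$Q:=\frac{107}{26},\qquad\tau:=\frac58\Big(1-\frac1Q\Big),\qquad q_l:=Q^l,\qquad p_l:=2+\frac{8l}5.$$

This is a template of the single-analyst form. Put $\Sigma_n:=\sum_{l\le n}Q^lh_l=\sum_{l\le n}\max\{0,1+4l/5\}^2$. Then $\Sigma_n=0$ for $n<-1$, and

$$\Sigma_{-1}=\frac1{25},\qquad\Sigma_0=\frac{26}{25},\qquad\Sigma_1=\frac{107}{25}.$$

For $n\ge1$, we have $\Sigma_{n+1}/\Sigma_n\le1+(13/9)^2<Q$. Hence $\sup_nQ^{-n}\Sigma_n=26/25$, and

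$$\Gamma=\frac{81}{107}\cdot\frac{26}{25}=\frac{2106}{2675}<\frac1{1.27}.$$

Proposition C.1 completes the proof. ∎
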